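# Best of All Worlds for Dynamic Regret of Strongly Convex and Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Zhang (2021) showed that Online Multiple Gradient Descent (OMGD) attains three dynamic regret bounds at once with a constant number of gradients per round. We ask whether a constant number of gradients can attain *all* achievable bounds that charge nothing for repeating a loss. Every such bound is at least the regret $\mathcal G_T$ of the greedy strategy, which plays the previous minimizer. OMGD does not compete with this strategy: its regret can be $\Omega(\sqrt T)$ when $\mathcal G_T=O(1)$. For every compact convex feasible set, we characterize the number of gradients needed to compete by a geometric quantity, the *anchor depth* of the set. If the depth is bounded, a constant number of gradients per round gives regret $(1+\varepsilon)\mathcal G_T+O(1)$ for any $\varepsilon>0$. Otherwise no constant number gives even $O(\mathcal G_T)+o(T)$. The optimal number per round is $\Theta(1)$ on Euclidean balls, $\Theta(\log\min\{d,T\})$ on the simplex, and $\Theta(\log T)$ on the spectraplex and on $\ell_p$ balls with $1<p<2$.

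## 1 Introduction

In online convex optimization, a learner chooses $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ before the loss $f_t$ is revealed. When the losses drift, a fixed comparator is a weak benchmark, and one studies the dynamic regret

$$\text{D-Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*=\arg\min_{x\in\mathcal X}f_t(x).$$

Bounds on it are usually expressed through one of three regularities:

- the path-length $\mathcal P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$ (Zinkevich, 2003);
- the squared path-length $\mathcal S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2$ (Zhang et al., 2017);
- the function variation $\mathcal V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|$ (Besbes et al., 2015).

For strongly convex and smooth losses, Mokhtari et al. (2016) obtain $O(\mathcal P_T)$. Zhang et al. (2017) introduce OMGD and add the bound $O(\mathcal S_T)$, provided the gradients at the minimizers are small. Zhao and Zhang (2021) prove that OMGD also attains $O(\mathcal V_T)$, giving a best-of-three-worlds guarantee. Wan et al. (2023) match it with Frank–Wolfe steps when the minimizers are interior. Chang and Shahrampour (2020) obtain related bounds with $O(\log t)$ gradients in round $t$.

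Zhao and Zhang also show that the greedy strategy $x_{t+1}=x_t^*$ satisfies the same three bounds, building on Jadbabaie et al. (2015) and Yang et al. (2016). They interpret OMGD as a finite-step approximation of that strategy. This suggests a question: *is there a last world, which contains all the others, and how many gradients per round does it cost?*

In this paper, we answer both parts. Call a bound a *world* if some online algorithm achieves it and it does not change when a loss is repeated. We show that every world is at least the *greedy regret*

$$\mathcal G_T=\sum_{t=2}^T\big(f_t(x_{t-1}^*)-f_t(x_t^*)\big).$$

Attaining all worlds therefore means competing with $\mathcal G_T$ on every sequence. This is easy with $O(\log T)$ gradients per round, which locate each minimizer to within $1/T$. Our main result determines when fewer suffice. We define the anchor depth $\Delta_T(\mathcal X)$ and prove that

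$$\text{D-Regret}_T\le(1+\varepsilon)\,\mathcal G_T+O(1)$$

is achievable with $O(1+\Delta_{O(T)}(\mathcal X))$ gradients per round. Conversely, any constant factor in place of $1+\varepsilon$ requires $\Omega(\Delta_{\Omega(T)}(\mathcal X))-O(1)$ queries per round, even for randomized algorithms. The constants depend on neither the dimension nor the shape of $\mathcal X$.

Competing with a specific strategy on every sequence has precedents. Banerjee et al. (2024) compete with follow-the-leader in static regret, and Campolongo and Orabona (2021) use the greedy strategy as an expert. Both compute that strategy exactly, whereas its query cost is our subject.

Several of our tools also have known origins. The tree rank and the search rule follow the pattern of Littlestone (1988). Anchors are related to active-set identification (Facchinei et al., 1998; Oberlin and Wright, 2006). The lower bound adapts the nested hard instances of Nemirovski and Yudin (1983). Holding an input fixed until the learner converges is a standard adversarial device, used recently by Sarkar and Chakrabartty (2026).

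## 2 Algorithm: Anchored Online Multiple Gradient Descent

Gradient descent confines $x_t^*$ to a small set $U$. Playing an arbitrary point of $U$ is unsafe, because the next loss may charge linearly for leaving a constraint that is active at $x_t^*$. We look for a point whose slack in every constraint is not much larger than that of any candidate in $U$. Norms are Euclidean, $B(q,r)$ is a closed ball, and $\Pi$ is the projection onto $\mathcal X$.

**Definition 1.** Let $c,\rho>0$. A point $x\in\mathcal X$ is a *$(c,\rho)$-anchor* of $U\subset\mathcal X$ if every $y\in U$ satisfies

$$\|x-y\|\le\rho\qquad\text{and}\qquad\operatorname{dist}\big(y+c(y-x),\mathcal X\big)\le\rho^2 .$$

Two facts follow from the definition and the convexity of $\mathcal X$.

- **(A1)** An anchor remains one if $U$ shrinks or $c$ decreases.
- **(A2)** If $\operatorname{diam}U\le\min\{\rho,\rho^2/c\}$, every point of $U$ is an anchor of $U$.

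**Definition 2.** A *tree of height $k$* is a family of nonempty sets $U_\sigma\subset\mathcal X$, indexed by the binary strings of length at most $k$, such that for $|\sigma|<k$,

$$U_{\sigma0}\cup U_{\sigma1}\subset U_\sigma,\qquad\operatorname{dist}(U_{\sigma0},U_{\sigma1})>2\max\{\operatorname{diam}U_{\sigma0},\operatorname{diam}U_{\sigma1}\}.$$

It is *$(c,\rho)$-hard* if its root has diameter at most $\rho$ and no leaf has a $(c,\rho)$-anchor. Let $\Delta(c,\tau)$ be the greatest height of a $(c,\rho)$-hard tree over all $\rho\ge\tau$, or $0$ if there is none. For real $T>0$, the *anchor depth* is

$$\Delta_T(\mathcal X)=\Delta(1,T^{-1/2}).$$

A tree has *separation $s$* if the factor $2$ can be replaced by $s$. We use two operations on trees.

- **Descending.** A node at depth $j$ has diameter at most $2^{-j}$ times that of the root.
- **Thinning.** Taking $\sigma0\,0^{j-1}$ and $\sigma1\,0^{j-1}$ as the children of $\sigma$ turns a tree of height $jk$ into one of height $k$ and separation $2^j$.

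By (A1), no node of a hard tree has an anchor. By (A2), every node then has diameter greater than $\rho^2/c$. Hence $\Delta(c,\tau)$ is finite, and

$$\Delta_T(\mathcal X)\le\tfrac12\log_2T\qquad(T\ge1).\tag{1}$$

Moreover, $\Delta(c,\tau)$ is nondecreasing in $c$ and nonincreasing in $\tau$.

Suppose $f_t$ is $\lambda$-strongly convex and $L$-smooth, and put $\kappa=L/\lambda$. The step $u\mapsto\Pi[u-\nabla f_t(u)/L]$ multiplies the distance to $x_t^*$ by at most $\sqrt{1-2/(1+\kappa)}$ (Zhang et al., 2017, Lemma 5). Let $v=\mathrm{GD}_t(q,\theta)$ be the result of $\lceil(1+\kappa)\ln(1/\theta)\rceil$ such steps from $q\in\mathcal X$. Then

$$\|v-x_t^*\|\le\theta\|q-x_t^*\|,\qquad\text{and hence}\qquad\|v-x_t^*\|\le\frac{\theta}{1-\theta}\|v-q\|.\tag{2}$$

The algorithm runs OMGD in the background, refines the resulting set of candidates until it has an anchor, and plays the anchor. In round $t$, the *rank* of a set $V$ of diameter at most $\rho_t$ is the greatest height of a $(c,\rho_t)$-hard tree with root $V$. The rank is $-1$ if $V$ has an anchor, and it is monotone under inclusion.

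**Algorithm 1 (Anchored OMGD).** The inputs are $c>0$, $\theta\in(0,1/2]$ and $\tau>0$. Choose any $x_1=z_1\in\mathcal X$. In each round $t$:

1. Play $x_t$ and compute $z_{t+1}=\mathrm{GD}_t(z_t,\theta)$.
2. Set $r_t=2\theta\|z_{t+1}-z_t\|$, $\rho_t=\max\{2r_t,\tau\}$ and $U=\mathcal X\cap B(z_{t+1},r_t)$.
3. While $U$ has no $(c,\rho_t)$-anchor:
   - Among the subsets of $U$ with the same rank as $U$, choose $V$ with diameter less than twice the infimum. Pick $q\in V$.
   - Compute $v=\mathrm{GD}_t(q,1/21)$ and replace $U$ by $U\cap B(v,\|v-q\|/20)$.
4. Let $x_{t+1}$ be a $(c,\rho_t)$-anchor of $U$.

The infimum in step 3 is positive by (A2). By (2), $U$ always contains $x_t^*$.

## 3 Dynamic Regret Analysis

Section 3.1 identifies the last world. Sections 3.2 and 3.3 give the upper and lower bounds on its query cost, and Section 3.4 gives examples. We work under the following assumption.

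**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter at most $D$. Each $f_t$ is *admissible*: it is $\lambda$-strongly convex and $L$-smooth on $\mathcal X$, and $\|\nabla f_t\|\le G$ there.

Strong convexity gives $f_t(x)-f_t(x_t^*)\ge\frac\lambda2\|x-x_t^*\|^2$ on $\mathcal X$. In particular,

$$\mathcal S_T\le2\mathcal G_T/\lambda.\tag{3}$$

### 3.1 Greedy Regret and All Worlds

**Definition 3.** A *world* is a map $\mathcal W$ from finite admissible sequences to $[0,\infty]$ with two properties.

- Its value is unchanged when a function is replaced by two consecutive copies of itself.
- For every horizon, some online algorithm has expected dynamic regret at most $\mathcal W$ on every admissible sequence. The algorithm may be randomized and may see past losses in full.

For example, $GD+G\mathcal P_T$ and $GD+2\mathcal V_T$ are worlds. So is $GD+\frac L2\mathcal S_T$, if it is set to $\infty$ whenever some $\nabla f_t(x_t^*)\ne0$.

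**Theorem 1.** *Every world satisfies $\mathcal W(f_1,\dots,f_T)\ge\mathcal G_T$, and $GD+\mathcal G_T$ is a world.*

**Proof.** The greedy strategy achieves $GD+\mathcal G_T$, and a repeated function contributes zero to $\mathcal G_T$. This proves the second claim.

For the first, suppose $w=\mathcal W(f_1,\dots,f_T)$ is finite. Fix an integer $m\ge1$ and take the algorithm for horizon $(m+1)T$. Its expected regret is at most $w$ on every sequence of that length made of consecutive nonempty blocks of copies of $f_1,\dots,f_T$. We choose the block lengths in order.

Let $t<T$, and suppose the first $t-1$ blocks are fixed, each with length at most $m$. Tentatively give block $t$ length $m+1$ and complete the sequence. The regret of each round is nonnegative. So at one of the positions $2,\dots,m+1$ of this block, the decision $x$ satisfies $\mathbb E[f_t(x)-f_t(x_t^*)]\le w/m$. Therefore $\mathbb E\|x-x_t^*\|\le\sqrt{2w/(\lambda m)}$.

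Start block $t+1$ at that position instead. The law of $x$ is unchanged, so this round has expected regret at least

$$f_{t+1}(x_t^*)-f_{t+1}(x_{t+1}^*)-G\sqrt{2w/(\lambda m)}.$$

Let the last block fill the horizon. Summing gives $w\ge\mathcal G_T-TG\sqrt{2w/(\lambda m)}$. Now let $m\to\infty$. ∎

### 3.2 Upper Bounds

**Theorem 2.** *Under Assumption 1, let $\varepsilon\in(0,1]$ and set*

$$c=\frac2\varepsilon,\quad M=\frac Gc+\frac{L(1+c)}2,\quad\tau^2=\frac{\varepsilon}{2MT},\quad\theta^2=\min\Big\{\frac14,\frac{\varepsilon}{288M\max\{D^2,2/\lambda\}}\Big\}.$$

*Then Algorithm 1 satisfies*

$$\text{D-Regret}_T\le(1+\varepsilon)\mathcal G_T+f_1(x_1)-f_1(x_1^*)+\varepsilon .$$

*It uses at most $A(1+\Delta_{AT}(\mathcal X))$ gradients per round, where $A$ depends only on $\varepsilon,\lambda,L,G,D$.*

**Remark 1.** By Theorem 1, the regret is at most $(1+\varepsilon)\mathcal W+GD+\varepsilon$ for all worlds $\mathcal W$ simultaneously.

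The proof uses three lemmas. The first says that an anchor of $y$ is almost as good as $y$ for every possible next loss.

**Lemma 1.** *Let $x$ be a $(c,\rho)$-anchor of $\{y\}$, and let $f$ be admissible with minimum $f^*$ on $\mathcal X$. Then*

$$f(x)-f^*\le(1+1/c)\big(f(y)-f^*\big)+M\rho^2 .$$

**Proof.** Let $p=\Pi[y+c(y-x)]$. Then $\|p-y\|\le c\rho$, and $p-y$ is within $\rho^2$ of $c(y-x)$. By smoothness,

$$f^*\le f(p)\le f(y)-c\langle\nabla f(y),x-y\rangle+G\rho^2+\tfrac L2c^2\rho^2 .$$

Solve for the inner product and substitute into $f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\rho^2$. ∎

**Lemma 2.** *The loop in step 3 runs at most $1+\Delta(c,\tau)$ times in each round.*

**Proof.** The initial rank is at most $\Delta(c,\tau)$, so it suffices to show that each pass lowers the rank. Suppose that $U$ and its replacement $U'$ both have rank $k\ge0$, and put $s=\|v-q\|$.

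We have $0<\operatorname{diam}U'\le s/10$, so the choice of $V$ gives $\operatorname{diam}V<s/5$. Consequently,

$$\operatorname{dist}(V,U')\ge s-\frac s5-\frac s{20}>2\max\{\operatorname{diam}V,\operatorname{diam}U'\}.$$

The hard trees of height $k$ rooted at $V$ and $U'$ can therefore be joined under the root $U$. This gives a hard tree of height $k+1$, contradicting the rank of $U$. ∎

The next lemma shows that the choice $c=1$ in the definition of depth affects only constants. This is why one quantity governs all competitive ratios.

**Lemma 3.** *For any $c_1,c_2>0$ there is $A_0=A_0(c_1,c_2)$ such that, for all $\mathcal X$ and $\tau>0$,*

$$\Delta(c_2,A_0\tau)\le A_0\big(1+\Delta(c_1,\tau)\big).$$

**Proof.** Fix any $c>0$. Put $c'=c(2+c)$, $k=1+\Delta(c,\tau)$ and $j=\lceil\log_2((1+c)(2+c))\rceil$. We prove

$$\Delta\big(c',(2+c)\tau\big)<j+3k.\tag{4}$$

Since $1+c'=(1+c)^2$, iterating (4) from $c_1$ and using monotonicity proves the lemma.

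Suppose a $(c',(2+c)\rho)$-hard tree with $\rho\ge\tau$ has height at least $j+3k$. Each node has diameter greater than $(2+c)^2\rho^2/c'\ge\rho^2$. A node at depth $j$ has diameter at most $\rho/(1+c)$, and the $k$ levels below it cannot form a $(c,\rho)$-hard tree. So some node $V$ at depth $j+k$ has a $(c,\rho)$-anchor $a_1$.

On $V$, define $\phi(y)=(1+c)y-ca_1$ and $\psi=\Pi\circ\phi$. The map $\psi$ is $(1+c)$-Lipschitz, and $\|\psi-\phi\|\le\rho^2$. Thin the $2k$ levels below $V$ to a tree of height $k$ and separation $4$. If two siblings have maximum diameter $m$, their images under $\psi$ are at distance greater than

$$4(1+c)m-2\rho^2\ge2(1+c)m .$$

The images thus form a tree of height $k$ whose root has diameter at most $\rho$. One of its leaves, $\psi(W)$, must have a $(c,\rho)$-anchor $a_2$.

Let $x=((1+c)a_1+a_2)/(2+c)\in\mathcal X$. For $y\in W$,

$$y+c'(y-x)=(1+c)\phi(y)-ca_2 .$$

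This point is within $(1+c)\rho^2$ of $(1+c)\psi(y)-ca_2$, and hence within $(2+c)\rho^2$ of $\mathcal X$. Also $\|a_1-y\|\le\rho$ and $\|a_2-y\|\le\rho+\|\psi(y)-y\|\le(1+c)\rho$. So $x$ is a $(c',(2+c)\rho)$-anchor of the node $W$, a contradiction. ∎

**Proof of Theorem 2.** Since $x_{t+1}$ is a $(c,\rho_t)$-anchor of $\{x_t^*\}$, Lemma 1 gives

$$\text{D-Regret}_T\le f_1(x_1)-f_1(x_1^*)+(1+\varepsilon/2)\mathcal G_T+M\sum_{t=1}^T\rho_t^2 .$$

Let $e_t=\|z_t-x_t^*\|$. Then $e_1\le D$, and (2) gives $e_t\le\frac12e_{t-1}+\|x_t^*-x_{t-1}^*\|$. The triangle inequality in $\ell_2$ yields $\sum_te_t^2\le4(D^2+\mathcal S_T)$. Moreover, $r_t\le2\theta(1+\theta)e_t\le3\theta e_t$. Using (3),

$$M\sum_{t=1}^T\rho_t^2\le MT\tau^2+144M\theta^2\Big(D^2+\frac{2\mathcal G_T}\lambda\Big)\le\varepsilon+\frac\varepsilon2\mathcal G_T .$$

This proves the regret bound. By Lemma 2, each round uses at most

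$$\lceil(1+\kappa)\ln(1/\theta)\rceil+\big(1+\Delta(c,\tau)\big)\lceil(1+\kappa)\ln21\rceil$$

gradients. Lemma 3 gives $\Delta(c,\tau)\le A_0(1+\Delta(1,\tau/A_0))$, and $(\tau/A_0)^{-2}$ is a constant multiple of $T$. ∎

### 3.3 Lower Bounds

Here the learner obtains information about $f_t$ only through queries made after playing $x_t$. Our hard functions are smooth on all of $\mathbb R^d$. A query may be made at any point and may return the value and all derivatives.

**Theorem 3.** *Suppose $\lambda<L$ and $G>LD$, and let $C\ge1$. There is $A=A(C,\lambda,L,G,D)$ such that the following holds for all $T\ge2$, $b>0$ and $K\ge0$. Suppose that, on every admissible sequence of length $T$, a randomized algorithm makes at most $KT$ queries in expectation and satisfies*

$$\mathbb E[\text{D-Regret}_T]\le C\mathcal G_T+b .$$

*Then $\Delta_{T/(Ab)}(\mathcal X)\le A(1+K)$.*

Since $b$ may depend on $T$, Theorems 2 and 3 give a dichotomy.

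**Corollary 1.** *Suppose $\lambda<L$ and $G>LD$. If $\sup_T\Delta_T(\mathcal X)<\infty$, then for every $\varepsilon>0$ a constant number of gradients per round achieves $(1+\varepsilon)\mathcal G_T+O(1)$. Otherwise, no constant number achieves $C\mathcal G_T+o(T)$, for any constant $C$.*

Throughout the proof, set

$$\mu=\frac{\lambda+L}2,\quad g=G-LD,\quad\beta=\min\{\mu/2,g\},\quad c=\min\Big\{\frac1{8C},\sqrt{\frac{\beta}{20CL}}\Big\}.$$

The adversary alternates between hiding a minimizer in a leaf and testing the learner's next decision. A *test* for a set $U$ is a triple $(y,p,n)$ with $y\in U$, $p\in\mathcal X$, $\|p-y\|\le c\rho$, and $n$ a vector of norm at most one in the normal cone of $\mathcal X$ at $p$. It defines

$$s(x)=g\langle n,p-x\rangle,\qquad h(x)=s(x)+\frac\mu2\|x-p\|^2 .$$

On $\mathcal X$ we have $s\ge0$. The function $h$ is admissible, with minimizer $p$ and minimum $0$.

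**Lemma 4.** *If $U$ has no $(c,\rho)$-anchor, there is a finitely supported distribution on tests for $U$ such that*

$$\mathbb E\,h(x)\ge\beta\rho^2\ \text{ for every }x\in\mathcal X,\qquad\mathbb E\,s(y)\le\frac{\beta\rho^2}{8C}.$$

**Proof.** We first show that every $x\in\mathcal X$ has a test with

$$h(x)-8Cs(y)>\beta\rho^2.\tag{5}$$

Take $y\in U$ for which Definition 1 fails. If $\|x-y\|>\rho$, use the trivial test $(y,y,0)$. Otherwise $v=y+c(y-x)$ is at distance greater than $\rho^2$ from $\mathcal X$. Take $p=\Pi[v]$ and $n=(v-p)/\|v-p\|$. Then $\|p-y\|\le c\rho$, and

$$g\rho^2<-s(v)=cs(x)-(1+c)s(y).$$

Since $c\le1/(8C)$, this gives (5).

By compactness, finitely many tests suffice for all $x$. The left side of (5) is continuous and convex in $x$. The minimax theorem therefore gives a distribution on these tests with $\mathbb Eh(x)\ge8Cm+\beta\rho^2$ for all $x$, where $m=\mathbb Es(y)$. Use this distribution with probability $\beta\rho^2/(8Cm+\beta\rho^2)$, and a trivial test otherwise. ∎

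**Lemma 5.** *There is an integer $j=j(\kappa)$ with the following property. Take a tree with separation $2^j$ whose nodes have positive diameter. There are closed balls $B_\pi$, one for each node, and smooth functions $F_{\sigma,y}$, one for each leaf $\sigma$ and $y\in U_\sigma$, such that:*

1. *$\lambda I\preceq\nabla^2F_{\sigma,y}\preceq LI$ on $\mathbb R^d$, and $F_{\sigma,y}$ and its gradient vanish at $y$;*
2. *the balls of siblings are disjoint;*
3. *for every prefix $\pi$ of $\sigma$, including $\sigma$ itself, the restriction of $F_{\sigma,y}$ to the complement of $B_\pi$ depends only on $\pi$.*

**Proof.** Fix a smooth radial function $\chi$ that equals $1$ on $B(0,1/2)$ and $0$ outside $B(0,1)$. Its gradient and Hessian have operator norm at most an absolute constant $\gamma$, independent of $d$. Put $\Lambda=\max\{4,8\gamma\mu/(L-\lambda)\}$ and $j=\lceil\log_2(2\Lambda)\rceil$.

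For each node choose $q_\pi\in U_\pi$, and let $\delta_\pi=\operatorname{diam}U_\pi$ and $B_\pi=B(q_\pi,\Lambda\delta_\pi)$. Separation gives property 2. It also shows that each child's ball lies in $B(q_\pi,\frac32\delta_\pi)$, and hence in the interior of $B(q_\pi,\Lambda\delta_\pi/2)$.

Write $q_i,\delta_i,B_i$, for $0\le i\le k$, for these objects along the path to $\sigma$, and set $q_{k+1}=y$. Define

$$\ell_i(x)=\frac\mu2\big(\|x-q_{i+1}\|^2-\|x-q_i\|^2\big),\qquad F_{\sigma,y}(x)=\frac\mu2\|x-q_0\|^2+\sum_{i=0}^k\chi\Big(\frac{x-q_i}{\Lambda\delta_i}\Big)\ell_i(x).$$

Each $\ell_i$ is affine, with $\|\nabla\ell_i\|\le\mu\delta_i$ and $|\ell_i|\le2\mu\Lambda\delta_i^2$ on $B_i$. The Hessian of the $i$-th summand thus has norm at most $4\gamma\mu/\Lambda\le(L-\lambda)/2$. It vanishes outside the shell $\Lambda\delta_i/2\le\|x-q_i\|\le\Lambda\delta_i$, and these shells are disjoint. Near $y$ all the cutoffs equal $1$, so the function telescopes to $\frac\mu2\|x-y\|^2$. This proves property 1.

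Outside $B_i$, only the summands with index less than $i$ survive. They are determined by the first $i$ bits of $\sigma$, which proves property 3. ∎

**Proof of Theorem 3.** Let $k=\lfloor12K\rfloor+1$. Suppose a $(c,\rho)$-hard tree has height at least $\lceil\log_2(1/c)\rceil+jk$. By descending and thinning, we obtain a tree of height $k$ and separation $2^j$. Its root has diameter at most $c\rho$, and its leaves have no $(c,\rho)$-anchors.

Form $N=\lfloor T/2\rfloor\ge T/3$ independent pairs of rounds. In each pair, draw a uniform leaf $\sigma$ and then a test $(y,p,n)$ for $U_\sigma$ from Lemma 4. Present $F_{\sigma,y}$ and then $h$. Both are admissible. If $T$ is odd, repeat the last function.

*The greedy regret is small.* The second round of a pair contributes $h(y)\le s(y)+\frac L2c^2\rho^2$. The first contributes at most $\frac L2(2c\rho)^2$, because the preceding minimizer is within $2c\rho$ of $y$. Thus

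$$\mathbb E\,\mathcal G_T\le N\Big(\frac\beta{8C}+\frac52Lc^2\Big)\rho^2\le\frac{N\beta\rho^2}{4C}.\tag{6}$$

*The learner rarely reaches the leaf.* Consider the queries to $F_{\sigma,y}$ made before the second decision of the pair. We reveal $\sigma$ gradually, starting from the empty prefix $\pi$. On a query $x$, reveal further bits as long as $x\in B_\pi$ and $|\pi|<k$. If this ends with $x\in B_\sigma$ and $\pi=\sigma$, call the pair *exposed*. Otherwise, property 3 shows that the answer is determined by the revealed prefix.

Before exposure, each new bit is uniform given the past. Since sibling balls are disjoint, each new bit ends the revealing for the current query with probability at least $1/2$. A query therefore reveals at most two bits in conditional expectation. Exposure requires $k$ bits, so the expected number of exposed pairs is at most $2KT/k\le T/6\le N/2$.

*The learner pays in unexposed pairs.* Condition on the earlier pairs, the learner's random seed and $\sigma$. These determine whether the pair is exposed. If it is not, they also determine its second decision. The test still has the distribution of Lemma 4, so that decision has expected regret at least $\beta\rho^2$. Together with (6), this gives

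$$\frac{N\beta\rho^2}2\le\mathbb E[\text{D-Regret}_T]\le\frac{N\beta\rho^2}4+b .$$

Hence $\rho^2\le12b/(\beta T)$. For $\tau^2=13b/(\beta T)$, we conclude that

$$\Delta(c,\tau)\le\lceil\log_2(1/c)\rceil+j(12K+1).$$

Lemma 3 with $c_1=c$ and $c_2=1$ completes the proof. ∎

### 3.4 Comparisons of Algorithms and Feasible Sets

We first show that OMGD does not compete with the greedy strategy, even when all minimizers lie inside one edge of a rectangle. OMGD plays the result of $K$ projected gradient steps on the previous loss, started from the previous decision. We use the step size $1/L$, as Zhao and Zhang (2021) do.

**Instance 1.** Let $\mathcal X=[-1,1]\times[0,1]$ and $\lambda<L$. Let $T$ be even and $a=T^{-1/2}$. Put $y_i=((-1)^ia,0)$ and $v_i=((-1)^{i+1},1)/\sqrt2$, and define

$$f_{2i-1}(x)=\frac L2\|x-y_i\|^2-\frac{L-\lambda}2\langle v_i,x-y_i\rangle^2,\qquad f_{2i}(x)=\frac L2\|x-y_i\|^2+\langle(0,1),x\rangle .$$

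Both are admissible with $G=3L+1$, and both are minimized at $y_i$. So $\mathcal G_T\le\frac T2\cdot\frac L2(2a)^2=L$.

After round $2i$, OMGD is exactly at $y_i$. For $i\ge2$, its $k$-th inner iterate in round $2i-1$ is therefore $y_i+(1-1/\kappa)^k\sqrt2\,av_i$, which is feasible. Round $2i$ then costs at least $(1-1/\kappa)^Ka$, and

$$\text{D-Regret}_T\ge(1-1/\kappa)^K\,\frac{T/2-1}{\sqrt T}.$$

This is $\Omega(\sqrt T)$ for every fixed $K$. On the same sequence, Algorithm 1 has regret $O(1)$ with $O(1)$ gradients per round, by part (b) of the next theorem.

**Theorem 4.** *The anchor depth has the following orders. The estimates in (c)–(f) hold for large $T$, and in (c) also for large $d$.*

| | Feasible set | $\Delta_T(\mathcal X)$ |
|---|---|---|
| (a) | Every boundary point lies on a ball of radius $r_0$ contained in $\mathcal X$ | at most $\log_2\max\{3,\sqrt{18/r_0}\}$ |
| (b) | A fixed polytope | $O(1)$ |
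| (c) | The probability simplex in $\mathbb R^d$ | $\Theta(\log\min\{d,T\})$ |
| (d) | The spectraplex $\{Y\succeq0:\operatorname{tr}Y=1\}$ of order at least $3$, with the Frobenius norm | $\Theta(\log T)$ |
| (e) | The unit $\ell_p$ ball, for fixed $1<p<2$ and $d\ge2$ | $\Theta(\log T)$ |
| (f) | An explicit planar convex body | $\Theta(\log\log T)$ |

The proof is in Appendix A. By Theorems 2 and 3, these are also the orders of the optimal number of gradients per round. In fixed dimension, the $\ell_1$ and $\ell_2$ balls need a constant number, while every $\ell_p$ ball strictly between them needs $\Theta(\log T)$.

## 4 Discussion

### 4.1 Relationship between Greedy Regret and Other Regularities

A bound in terms of $\mathcal G_T$ lets the best regularity change from round to round. With $y=x_{t-1}^*$ and $z=x_t^*$,

$$f_t(y)-f_t(z)\le\min\Big\{G\|y-z\|,\ \ 2\sup_{\mathcal X}|f_t-f_{t-1}|,\ \ \frac{\|\nabla f_t(y)-\nabla f_{t-1}(y)\|^2}{2\lambda},\ \ \langle\nabla f_t(z),y-z\rangle+\frac L2\|y-z\|^2\Big\}.$$

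The first and last bounds are Lipschitz continuity and smoothness. The second uses $f_{t-1}(y)\le f_{t-1}(z)$. The third combines strong convexity with $\langle\nabla f_{t-1}(y),y-z\rangle\le0$.

The inner product in the last bound vanishes when $y$ lies in the smallest face containing $z$. So on any fixed polytope, a constant number of gradients per round gives regret $O(1+\mathcal S_T+N_T)$, where $N_T$ counts the changes of that face. Instance 1 shows that OMGD does not satisfy this bound.

### 4.2 Scope and Computation

Bounds that grow when a loss is repeated, such as $\sqrt{T(1+\mathcal P_T)}$, are not worlds, and Theorem 1 makes no claim about them. We have not optimized the dependence on $\kappa$ or $\varepsilon$.

Our results count queries, and computing ranks on a general set may be expensive. On the simplex, the search can be omitted. Decrease $\theta$ by a factor of order $d$, so that $dr_t\le1/(1+c)$. The normalization of $(z_{t+1}-r_t\mathbf 1)_+$ is then a $(c,2dr_t)$-anchor, by the calculation in Appendix A(c). The proof of Theorem 2 applies with $\rho_t=\max\{2dr_t,\tau\}$. So $O(\log d)$ gradient steps and one thresholding operation per round suffice.

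## 5 Conclusion

Up to the cost of the first round, the greedy regret is the smallest achievable dynamic regret bound that ignores repeated losses. Its query cost is characterized by the anchor depth of the feasible set. With a constant number of gradients per round, either every competitive ratio above one is achievable or no finite ratio is. The first case includes polytopes and Euclidean balls. The second includes the spectraplex and the $\ell_p$ balls with $1<p<2$, where the logarithmic cost of solving each round to high accuracy is unavoidable.

## Appendix A. Proof of Theorem 4

Here "anchor" means $(1,\rho)$-anchor. Hard trees require $\rho<1$ by (A2). We use three observations.

**Upper bounds.** Let $a\le1$. If, for every $\rho<1$, all sets of diameter at most $a\rho$ have anchors, then descending gives $\Delta_T\le\log_2(1/a)$.

**Slack of an anchor.** Let $\ell$ be affine, nonnegative on $\mathcal X$ and zero at $y$. Since $\ell(2y-x)=-\ell(x)$, every anchor $x$ of $\{y\}$ satisfies

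$$\ell(x)\le\|\nabla\ell\|\rho^2.\tag{7}$$

**Lower bounds.** Let $\rho\ge T^{-1/2}$, and let $\Gamma:[0,1]\to\mathcal X$ satisfy $\frac\rho4|s-s'|\le\|\Gamma(s)-\Gamma(s')\|\le\frac\rho2|s-s'|$. If none of the sets $\mathcal X\cap B(\Gamma(s),\eta\rho)$ has an anchor, then

$$\Delta_T\ge\big\lfloor\log_{16}\tfrac1{4\eta}\big\rfloor.\tag{8}$$

To prove this, form nested intervals $I_\sigma\subset[0,1]$ by repeatedly keeping the first and last sixteenth. Let $U_\sigma=\mathcal X\cap\bigcup_{s\in I_\sigma}B(\Gamma(s),\eta\rho)$. At any depth $i$ with $\eta\le16^{-i}/4$, the diameters are at most $16^{-i}\rho$. Siblings are at distance at least $(\frac{14}4-\frac12)16^{-i}\rho=3\cdot16^{-i}\rho$. These sets form a hard tree.

**(a)** Let $q\in U$ and $\delta=\operatorname{diam}U\le\rho\min\{1/3,\sqrt{r_0/18}\}$. If $B(q,2\delta)\subset\mathcal X$, then $q$ is an anchor. Otherwise take a boundary point $x$ within $2\delta$ of $q$, and let $o$ be the center of its inscribed ball. A supporting hyperplane at $x$ also supports this ball, so $\langle x-o,y-x\rangle\le0$ for $y\in U$. As $\|x-y\|\le3\delta$, we get $\|2y-x-o\|^2\le r_0^2+36\delta^2$. Thus $\operatorname{dist}(2y-x,\mathcal X)\le18\delta^2/r_0\le\rho^2$, and $x$ is an anchor.

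**(b)** Write $\mathcal X=\{x:\ell_i(x)\ge0,\ 1\le i\le m\}$ with affine 1-Lipschitz functions $\ell_i$. Hoffman (1952) bounds the distance to the nonempty solution set of a linear system by a constant times the largest violation. Together with compactness, this gives $H\ge1$ and $\delta_*\in(0,1]$ with the following property. If $q\in\mathcal X$ and $\ell_i(q)\le\delta'\le\delta_*$ for all $i\in I$, then some $x\in\mathcal X$ within $H\delta'$ of $q$ has $\ell_i(x)=0$ for all $i\in I$.

Let $q\in U$ and $0<\delta=\operatorname{diam}U\le\delta_*(H+2)^{-m-1}\rho$. Put $\delta_j=(H+2)^j\delta$. One of the intervals $(\delta_j,\delta_{j+1}]$, $0\le j\le m$, contains no value $\ell_i(q)$. Apply the property to $I=\{i:\ell_i(q)\le\delta_j\}$ to obtain $x$.

For $y\in U$ and $i\in I$, we have $\ell_i(2y-x)=2\ell_i(y)\ge0$. For $i\notin I$, we have $\ell_i(2y-x)\ge\delta_{j+1}-2\delta-H\delta_j\ge0$. Finally $\|x-y\|\le\delta_{j+1}\le\rho$, so $x$ is an anchor.

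**(c)** Suppose $U\subset B(q,\delta)$, with $q\in\mathcal X$ and $d\delta<1$. Let $w=(q-\delta\mathbf1)_+$ and $x=w/\|w\|_1$. For $y\in U$, we have $w\le y$ coordinatewise and $\|w\|_1\ge1-d\delta$. Hence

$$x\le\frac y{1-d\delta},\qquad\|x-y\|\le\|x-w\|_1+\|y-w\|_1\le2d\delta .$$

If $2d\delta\le\rho<1$, then $2y-x\in\mathcal X$ and $x$ is an anchor. With (1), this gives the upper bound.

For the lower bound, let $n=\min\{d-2,\lfloor T/64\rfloor\}\ge2$, $\rho=1/(8\sqrt n)$ and $r=1/(2n)$. Take

$$\Gamma(s)=(\underbrace{r,\dots,r}_{n},0,\dots,0,\ s\rho/4,\ 1/2-s\rho/4).$$

For $i\le n$, obtain $y^i$ from $\Gamma(s)$ by moving the mass of coordinate $i$ to the last coordinate. By (7), a common anchor $x$ of these points has its first $n$ coordinates at most $\rho^2\le r/2$. Then $\|x-y^1\|\ge\sqrt{n-1}\,r/2>\rho$, a contradiction. Apply (8) with $\eta=4\sqrt{2/n}$.

**(d)** The upper bounds in (d) and (e) follow from (1). Let $\rho=T^{-1/2}\le1/4$. Put $u_\alpha=e_1\cos\alpha+e_2\sin\alpha$ and $v_\alpha=u_{\alpha+\pi/2}$, and define

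$$Y_\alpha=4\rho\,u_\alpha u_\alpha^\top+(1-4\rho)e_3e_3^\top .$$

Then $\|Y_\alpha-Y_{\alpha'}\|=4\sqrt2\rho|\sin(\alpha-\alpha')|$, so $\Gamma(s)=Y_{s/12}$ satisfies the distance conditions for (8).

Suppose $Z$ anchors both $Y_\alpha$ and $Y_{\alpha'}$, where $\alpha'=\alpha+2\sqrt\rho$. Let $P$ be the projection onto the first two coordinates. Then $\operatorname{tr}(PZ)\ge4\rho-\sqrt2\rho\ge2\rho$, and

$$v_\alpha v_\alpha^\top+v_{\alpha'}v_{\alpha'}^\top\succeq\big(1-\cos(2\sqrt\rho)\big)P\succeq\tfrac43\rho P .$$

By (7), $2\rho^2\ge v_\alpha^\top Zv_\alpha+v_{\alpha'}^\top Zv_{\alpha'}\ge\frac83\rho^2$, a contradiction. Apply (8) with $\eta=12\sqrt\rho$.

**(e)** Let $\rho=T^{-1/2}$ be small. Put $\varphi(u)=(1-|u|^p)^{1/p}$ and $y(u)=(u,\varphi(u),0,\dots,0)$. On $[-2\rho,2\rho]$, the function $\varphi$ is $C^1$ with $|\varphi'|\le1$. Away from zero,

$$-\varphi''(u)=(p-1)|u|^{p-2}(1-|u|^p)^{1/p-2}\ge m:=(p-1)(2\rho)^{p-2}.$$

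Let $x=(\xi_1,\dots,\xi_d)$ anchor $y(u)$, where $u\in[0,\rho]$. Then $|\xi_1|\le2\rho$ and $\xi_2\le\varphi(\xi_1)$. By strong concavity and (7),

$$\tfrac m2(\xi_1-u)^2\le\varphi(u)+\varphi'(u)(\xi_1-u)-\xi_2\le\sqrt2\rho^2 .$$

So $|\xi_1-u|\le2\rho/\sqrt m$. For $u\in[0,\rho/4]$ and small $\rho$, the points $y(u)$ and $y(u+5\rho/\sqrt m)$ therefore have no common anchor. Apply (8) with $\Gamma(s)=y(\rho s/4)$ and $\eta=8/\sqrt m=O(\rho^{1-p/2})$.

**(f)** Divide each interval $\pm[2^{-j},2^{1-j}]$, $j\ge1$, into $j$ equal parts. Call their endpoints, together with $0$, *knots*. Let $\psi$ interpolate $(1-|u|^{3/2})/2$ linearly between knots, and let

$$\mathcal X=\{(u,v):|u|\le1,\ |v|\le\psi(u)\}.$$

Its vertices are the points $(u,\pm\psi(u))$ with $u$ a knot. The function $\psi$ is concave and 1-Lipschitz, and $\psi(u)\ge(1-|u|)/2$.

*Upper bound.* Let $\delta=\operatorname{diam}U\le\rho/5$ and $q=(u,v)\in U$, with $v\ge0$ by symmetry. Suppose $q$ is farther than $30\delta$ from every vertex. Considering the vertices $(\pm1,0)$ shows that $\psi(u)\ge10\delta$. If $\psi(u)-v\ge4\delta$, then $B(q,2\delta)\subset\mathcal X$ and $q$ is an anchor. Otherwise $\psi$ is affine on $[u-2\delta,u+2\delta]$. In that case $x=(u,\psi(u))$ is an anchor: for $y\in U$, we have $\|x-y\|\le5\delta$, and $2y-x$ lies between the horizontal axis and the graph of $\psi$.

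So in a hard tree with $\rho\ge T^{-1/2}$, a node of depth at least $3$ and diameter $\delta$ lies within $30\delta$ of a vertex. Since $\delta>\rho^2\ge1/T$, it lies within $32\delta$ of one of the $O(\log^2T)$ vertices with $u=0$ or $|u|\ge1/T$. After descending three levels and thinning to separation $64$, distinct leaves are assigned distinct vertices. The height is therefore $O(\log\log T)$.

*Lower bound.* Let $j=\lfloor\frac12\log_2T\rfloor$, $\rho=2^{-j}$ and $h=\rho/j$. At each knot inside $(\rho,2\rho)$, the slope of $\psi$ drops by at least $h/(4\sqrt\rho)$. Take two consecutive such vertices on the upper boundary. Let $\ell_1,\ell_2$ measure vertical distance below the lines of the edge preceding the first vertex and the edge following the second. By concavity, every $x\in\mathcal X$ satisfies

$$\max\{\ell_1(x),\ell_2(x)\}\ge\frac h2\cdot\frac h{4\sqrt\rho}=\frac{\rho^{3/2}}{8j^2}.$$

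For large $j$ this exceeds $\sqrt2\rho^2$, so by (7) the two vertices have no common anchor. Apply (8) with $\Gamma(s)=(u,\psi(u))$, where $u=\rho(5+s)/4$, and $\eta=2/j$. ∎
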